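# HEDGING WITH PRICE IMPACT ON THE UNDERLYING: EXACT PURIFICATION, AND EXISTENCE UNDER POSITION LIMITS

Claude

*Autonomous unpublished manuscript*

We consider an agent who maximizes the probability of covering a claim, and whose positions change the return rates, but not the volatilities, of the assets on which the claim is written. The impact is bounded and the wealth drift has linear growth. Both are continuous in wealth and portfolio and merely measurable in the price history. No concavity is assumed, constraint sets need only be closed, and strategies may use extra randomization. We prove that every square-integrable relaxed strategy can be replaced by an ordinary one which has, at each time, exactly the same joint law of price history and wealth. Under position limits, the attainable joint laws of the price path and terminal wealth therefore form a compact convex set, and an optimal hedge exists whenever an admissible strategy does. Examples show that existence can fail if randomization is forbidden, if the position limits are removed, or if trading also moves the volatility.

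*AMS 2020 subject classifications.* Primary 91G10, 93E20; secondary 49J45, 60H15.

*Key words and phrases.* Quantile hedging, large investor, nonconvex constraints, relaxed controls, compensated compactness.

**1. Introduction.** An agent who cannot afford to replicate a claim $C$ may maximize instead the probability $P[X(T)\ge C]$ that her terminal wealth covers it. In linear markets this problem was studied by Kulldorff (1993), Browne (1999) and Föllmer and Leukert (1999). Spivak and Cvitanić (1999) treated a large investor, building on the duality of Cuoco and Cvitanić (1998).

That method has two structural restrictions. First, the wealth drift must be concave. Convexity assumptions also underlie the later existence results of Bouchard, Elie and Réveillac (2015) and Bénézet, Chassagneux and Yang (2023). Second, the claim is a fixed functional of the driving noise, so it cannot be an option on a stock whose price the investor moves. For such an option she changes the law of her liability by hedging it, and convexity is lost even if the wealth drift is concave. Cvitanić and Ma (1996) study replication in this situation, and Kraft and Kühn (2011) study exponential utility. Other existence results without convexity rely on special criteria [Hu, Imkeller and Müller (2005), Czichowsky and Schweizer (2013)] or on discrete time [Pennanen, Perkkiö and Rásonyi (2015)].

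General control theory supplies a *relaxed* optimizer, which switches infinitely fast among several positions and is not a portfolio. To turn it into one, El Karoui, Nguyen and Jeanblanc-Picqué (1987) and Haussmann and Lepeltier (1990) assume that the available drifts and covariance matrices form a convex set. For prices and wealth together, this fails as soon as two positions are allowed: the covariance matrix records both the position $z$ and $|z|^2$, and these points lie on a paraboloid. The classical results that avoid convexity require an uncontrolled diffusion coefficient [Davis (1973)] or a nondegenerate Markov model [Krylov (1980)]. Our system is degenerate and path dependent, and its diffusion coefficient is controlled.

We show that the convexity condition can nevertheless be dropped. The main result, Theorem 4.1, replaces a square-integrable relaxed strategy by one that holds a single position at each time, without changing the joint law of price history, current wealth and current position. It requires that the risk premium be bounded and that volatilities be unaffected by trading. Strategies are understood in the weak sense, so they may use additional randomization. Theorem 5.1 deduces that, under position limits and Assumption 2.1 below, the probability of a perfect hedge has a maximizer whenever the problem is feasible. It also covers upper semicontinuous, state-dependent utilities with a linear upper bound.

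These are counterparts of the theorems of Dvoretzky, Wald and Wolfowitz (1951) and Neustadt (1963). Deterministic results of this kind do not survive Brownian noise in general [Chenevat, Goreac, Li and Rapaport (2026)]. The mimicking theorems of Gyöngy (1986) and Lacker, Shkolnikov and Zhang (2023) also preserve marginal or conditional laws, but they do so by averaging coefficients, whereas we have to undo an average. We give no formula for the optimizer, and we do not claim that randomization leaves the value unchanged. In the concave case with an exogenous claim, duality gives more information.

Section 2 describes the market. In Section 3 we view a relaxed strategy as a population of agents, and we redistribute its positions among agents of equal wealth according to fixed labels. In Section 4 we show that this ranking survives a weak limit and leaves each agent with one position. The argument adapts three ideas from analysis: compensated compactness [Tartar (1979)], one-dimensional interaction functionals [Bony (1987)] and localization away from the singular part of a determinant [Müller (1990), De Rosa, Serre and Tione (2020)]. Section 5 contains the existence theorem and examples.

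**2. A market model with price impact.** Let $\Omega$ be the space of continuous paths $\omega:[0,T]\to\mathbb R^d$ starting at zero. Let $P_0$ be Wiener measure, and write $\omega^t=\omega(\cdot\wedge t)$. The stock prices are driven by a normalized excess return process $R$:

$$dS_i(t)=S_i(t)\Big[r\,dt+\sum_j\sigma_{ij}\,dR_j(t)\Big].$$

Here $r$ and the invertible matrix $\sigma$ are bounded nonanticipative functionals of $R$. We refer to $R$ as the price path. If $\pi$ is the vector of amounts invested, we call $Z=\sigma'\pi$ the *position*. The price path and the wealth satisfy

$$
\begin{aligned}
dR(t)&=\Theta(t,R,X(t),Z(t))\,dt+dW(t),& R(0)&=0,\\
dX(t)&=g(t,R,X(t),Z(t))\,dt+Z(t)\cdot dW(t),& X(0)&=x_0 .
\end{aligned}\tag{2.1}
$$

ASSUMPTION 2.1. The functions $\Theta(t,\omega,x,z)$ and $g(t,\omega,x,z)$ are progressively measurable in $(t,\omega)$ and continuous in $(x,z)$. For a constant $L$,

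$$|\Theta|\le L,\qquad |g|\le L(1+|x|+|z|).$$

The constraint sets $K(t,\omega)\subset\mathbb R\times\mathbb R^d$ are closed, and their distance from any fixed point is progressively measurable. The claim $C:\Omega\to\mathbb R$ and the terminal margin $A:\Omega\to[-\infty,\infty)$ are Borel functions.

DEFINITION 2.1. A *strategy* consists of a filtered probability space with a Brownian motion $W$, a progressively measurable $Z$ with $E\int_0^T|Z|^2dt<\infty$, and continuous adapted processes $R,X$ satisfying (2.1). It is *admissible* if $(X(t),Z(t))\in K(t,R)$ almost everywhere and $X(T)\ge A(R)$ almost surely. We write $\mathscr A(x_0)$ for the class of admissible strategies.

The filtration may be larger than that of $W$. Our problem is

$$V(x_0):=\sup_{\mathscr A(x_0)}P[X(T)\ge C(R)].\tag{2.2}$$

REMARK 2.1. Without other frictions, $g=rx+z\cdot\Theta$. Borrowing spreads and other running costs are subtracted from this. The choice $\Theta\equiv0$ with general $g$ gives the wealth dynamics of Spivak and Cvitanić (1999, Section 4), without concavity. The sets $K$ can express running margins, untraded assets, integer holdings, minimum lot sizes or a bound on the number of stocks held.

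Put $\mathbb V=\mathbb R^d\times\mathbb R\times\{\theta\in\mathbb R^d:|\theta|\le L\}$. A point $v=(z,\gamma,\theta)$ of $\mathbb V$ records a position, a wealth drift and a risk premium.

DEFINITION 2.2. Let $0\le\varepsilon\le1$. An *$\varepsilon$-system* consists of continuous adapted processes $R,X$ and a progressively measurable probability kernel $\Lambda_t(dv)$ on $\mathbb V$, with the following properties.

(i) $R(0)=0$, $X(0)$ is normal with mean $x_0$ and variance $\varepsilon^2$, and $E\int_0^T\Lambda_t(|v|^2)dt<\infty$.

(ii) $W=R-\int\Lambda_t(\theta)dt$ is a Brownian motion.

(iii) $M=X-X(0)-\int\Lambda_t(\gamma)dt$ is a martingale, with

$$d\langle M\rangle=(\Lambda_t(|z|^2)+\varepsilon^2)\,dt,\qquad d\langle M,W\rangle=\Lambda_t(z)\,dt.$$

A $0$-system is called a *relaxed system*. Its *occupation law* is the image of $dP\,dt\,\Lambda_t(dv)$ under the map $(t,R^t,X(t),v)$.

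A strategy is a relaxed system in which $\Lambda_t$ is the point mass at $(Z,g,\Theta)$. We record two standard facts, regarding $\Lambda$ as a measure on $[0,T]\times\mathbb V$.

LEMMA 2.1. *Let $(R^n,X^n,\Lambda^n)$ be $\varepsilon_n$-systems with $\varepsilon_n\to0$ and*

$$\lim_{k\to\infty}\sup_nE\int_0^T\Lambda^n_t\big((|v|^2-k)^+\big)dt=0.\tag{2.3}$$

*Then their laws are tight, and every limit is a relaxed system.*

PROOF. The increments over $[s,t]$ of the drifts and of $\langle M^n\rangle$ are bounded by

$$(k+2)(t-s)+\int_0^T\Lambda^n_\tau\big((|v|^2-k)^+\big)d\tau .$$

These processes are therefore tight, and so is $M^n$, being a time-changed Brownian motion. The $\Lambda^n$ are tight because their means are.

Take an almost surely convergent realization of a subsequence. By (2.3), $\int_0^t\Lambda^n_s(f)ds$ converges in probability, uniformly in $t$, for each continuous $f$ of quadratic growth. Thus $W^n$, $M^n$ and their compensated products converge. These are continuous local martingales, so their limits are local martingales in the filtration generated by the limiting triple [Jacod and Shiryaev (2003), Section IX.1]. Lévy's theorem and Fatou's lemma finish the proof. □

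By Girsanov's theorem, the price path of every $\varepsilon$-system satisfies

$$P[R\in F]\le e^{L^2T/2}P_0[F]^{1/2}\quad\text{for Borel sets }F\subset\Omega.\tag{2.4}$$

LEMMA 2.2. *Suppose that $R^n\to R$ almost surely and that each $R^n$ satisfies* (2.4). *Then $f(R^n)\to f(R)$ in probability for every $P_0$-measurable map $f$ into a separable metric space.*

PROOF. The bound (2.4) passes to $R$, first for open sets and then for all Borel sets. By Lusin's theorem, $f$ is continuous on a compact set whose complement has arbitrarily small Wiener measure. Apply (2.4) to that complement. □

**3. Ranking the positions.** Throughout Sections 3 and 4 we fix a relaxed system $(R,X,\Lambda)$. Let $P^R$ be the law of $R$, and let $\mathscr F^R(t)$ be its augmented filtration. Define

$$\hat\theta(t)=E[\Lambda_t(\theta)\mid\mathscr F^R(t)],\qquad I(t)=R(t)-\int_0^t\hat\theta(s)\,ds.$$

The innovation process $I$ is a Brownian motion in this filtration. Let $\mu_t(dx,dv)$ be the conditional law of $(X(t),v)$ given $\mathscr F^R(t)$, where $v$ is drawn from $\Lambda_t$. Random fields are taken to be progressively measurable on $(\Omega,P^R)$.

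For a measure $\nu(dx,dv)$ and a function $f(v)$, we write $\nu(f)$ for the resulting measure in $x$. We identify it with its density when it has one. Set

$$m=\mu(1),\qquad q=\mu(1+|v|^2),\qquad \mathscr I[f]=E\int_0^T\!\!\int_{\mathbb R}f\,dx\,dt .$$

We begin by regularizing the system. On an extension of the probability space,

$$dM=\Lambda_t(z)\cdot dW+\big(\Lambda_t(|z|^2)-|\Lambda_t(z)|^2\big)^{1/2}dB$$

for a Brownian motion $B$ independent of $W$. Let $v^k$ be obtained from $v$ by setting $z$ and $\gamma$ to zero if $|v|>k$, leaving $\theta$ unchanged. Define $X_k$ by using $v^k$ in this formula and in the drift of $X$. Then $E\sup_t|X_k-X|^2\to0$.

For $n\ge1$ and $\varepsilon=1/n$, put $X^n(t)=X_k(t)+\varepsilon B'(1+t)$, with a further independent Brownian motion $B'$. Let $\mu^n(t,x,dv)\,dx$ be the conditional law of $(X^n(t),v^k)$ given $\mathscr F^R(t)$, and define $m^n,q^n$ accordingly. Let $p^n_t$ be the centered normal density with variance $\varepsilon^2(1+t)$. We choose $k=k_n\to\infty$ so that

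$$\mathscr I\big[|\mu^n(f)-p^n_t*\mu(f)|\big]\le1/n\quad\text{for all Borel $f$ with }|f|\le1+|v|^2.\tag{3.1}$$

This is possible, since the left side is at most

$$E\int_0^T\!\!\int(1+|v|^2)\big(2\cdot\mathbf 1_{\{|v|>k\}}+2\wedge n|X_k-X|\big)\Lambda_t(dv)\,dt .$$

Note also that $m^n\le n$ and $\int q^n(t,x)dx\le q_t(\mathbb R)$.

The filtering equation of Fujisaki, Kallianpur and Kunita (1972) says that $\nu=\mu^n$ and $\rho=\nu(1)$ satisfy, for $\varphi\in C_c^\infty(\mathbb R)$,

$$
\begin{aligned}
d\int\varphi\rho\,dx={}&\int\big[\tfrac12(|z|^2+\varepsilon^2)\varphi''+\gamma\varphi'\big]\,d\nu\;dt\\
&+\int\big[z\varphi'+(\theta-\hat\theta)\varphi\big]\,d\nu\cdot dI .
\end{aligned}\tag{3.2}
$$

By a *solution* of (3.2) we mean $\nu=\rho\kappa$, where $\mathscr I[\rho^2]<\infty$, $\rho$ is continuous in $H^{-1}(\mathbb R)$, and $\kappa(t,\omega,x,dv)$ is a probability kernel carried by a fixed bounded set. We do not assume $\rho\ge0$.

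For a given $\kappa$, write (3.2) as $d\rho=\mathsf A_\kappa\rho\,dt+\mathsf B_\kappa\rho\cdot dI$. Equip $H=H^{-1}(\mathbb R)$ with the norm $\|f\|_H^2=\int f(\ell^2-\partial^2)^{-1}f$. Then

$$2(\mathsf A_\kappa f,f)_H\le-\int(\kappa(|z|^2)+\varepsilon^2)f^2dx+c_\ell\|f\|_2\|f\|_H,$$

$$\|\mathsf B_\kappa f\|_H\le\|\kappa(z)f\|_2+2L\ell^{-1}\|f\|_2 .$$

Since $|\kappa(z)|^2\le\kappa(|z|^2)$, a large choice of $\ell$ gives

$$2(\mathsf A_\kappa f,f)_H+\|\mathsf B_\kappa f\|_H^2\le-\tfrac12\varepsilon^2\|f\|_2^2+c'\|f\|_H^2 .\tag{3.3}$$

The constants depend on $\kappa$ only through the bounded set that carries it.

We use two results on stochastic partial differential equations.

- Suppose $\mathsf A:L^2\to H^{-2}$ and $\mathsf B:L^2\to H^d$ are progressively measurable, uniformly Lipschitz and zero at zero, where $H^d$ denotes $d$ copies of $H$. If their increments satisfy (3.3), then $d\rho=\mathsf A(\rho)dt+\mathsf B(\rho)\cdot dI$ has a unique $H$-continuous solution with $\mathscr I[\rho^2]<\infty$ for each initial value in $H$. Itô's formula holds for $\|\rho\|_H^2$ [Krylov and Rozovskii (1981)].
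- A linear, uniformly stochastically parabolic equation whose coefficients have bounded $x$-derivatives of all orders has at most one solution in $L^2(\Omega\times[0,T];H^{-1})$ with a given initial value [Krylov (1999), Theorem 5.1].

LEMMA 3.1. *Let $\rho\kappa$ solve* (3.2) *with $\rho(0)=m^n(0)$. Then $\rho\ge0$, and its mass $\alpha=\int\rho\,dx$ is a martingale with*

$$d\alpha=\int(\theta-\hat\theta)\,\rho\,\kappa(dv)\,dx\cdot dI .$$

*Moreover, there are $\varepsilon$-systems $(R_j,X_j,\Lambda_j)$, with $\Lambda_j$ carried by the same bounded set as $\kappa$, such that*

$$E\int_0^T\!\!\int F(t,R_j,X_j(t),v)\Lambda_{j,t}(dv)\,dt\to\mathscr I[\rho\,\kappa(F)]\tag{3.4}$$

*for every bounded progressively measurable $F$ that is continuous in $x$. The law of $R_j$ has a density with respect to $P^R$ of $L^2$ norm at most $e^{2L^2T}$.*

PROOF. Let $\kappa_j$ be mollifications of $\kappa$ in $x$, and let $\rho_j\kappa_j$ be the solutions with the same initial value. The difference $\rho_j-\rho$ solves the equation for $\kappa_j$ with forcing terms. These are derivatives, of order at most two in the drift and one in the noise, of $\rho$ times moments of $\kappa_j-\kappa$. Those products tend to zero in $L^2$. Hence (3.3) and Gronwall's inequality give $\mathscr I[(\rho_j-\rho)^2]\to0$.

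Write $h_j=\kappa_j(\theta)-\hat\theta$. On the product of $(\Omega,P^R)$ with an auxiliary space, solve

$$
\begin{aligned}
dX_j={}&\big(\kappa_j(\gamma)-\kappa_j(z)\cdot h_j\big)dt+\kappa_j(z)\cdot dI\\
&+\big(\varepsilon^2+\kappa_j(|z|^2)-|\kappa_j(z)|^2\big)^{1/2}dB .
\end{aligned}
$$

Here $B$ and $X_j(0)$ are auxiliary, and $X_j(0)$ has density $m^n(0)$. The coefficients are bounded and Lipschitz in $x$. Let $\mathscr E_j$ be the stochastic exponential of $\int h_j(t,X_j)\cdot dI$.

Averaging $\mathscr E_j(t)\varphi(X_j(t))$ over the auxiliary space defines a positive random measure. By Itô's formula it solves the equation for $\kappa_j$. It belongs to $L^2(\Omega\times[0,T];H^{-1})$, since finite measures on $\mathbb R$ embed in $H^{-1}$. It therefore equals $\rho_j$.

It follows that $\rho\ge0$ and $\mathscr I[\rho]\le T$. Test functions increasing to one in (3.2) now give the assertion about $\alpha$. In particular $\mathscr I[\rho]=T=\mathscr I[\rho_j]$, and so $\mathscr I[|\rho_j-\rho|]\to0$.

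After the change of measure with density $\mathscr E_j(T)$, the triple $(R,X_j,\kappa_j(t,X_j))$ is an $\varepsilon$-system. The density bound follows from $|h_j|\le2L$. The left side of (3.4) equals $\mathscr I[\rho_j\kappa_j(F)]$. Replace $\rho_j$ by $\rho$ and move the mollifier from $\kappa$ onto $\rho F$ to obtain (3.4). □

Next we order the positions. Translate the dyadic grid of half-open cubes in $\mathbb R^d$ so that the $z$-marginal of the occupation law charges no face. Enumerate the unit cubes, and order the children of each cube in a fixed way. Write $z'\prec z$ if the cube of $z'$ precedes that of $z$ in the first generation that separates them. This total order is induced by a Borel injection $\iota:\mathbb R^d\to\mathbb R$.

Let $\kappa$ be a finite measure on $\mathbb V$. For $0\le r\le\kappa(1)$, let $\Gamma(\kappa,r)$ be the part of $\kappa$ obtained by collecting mass in increasing order of $z$ until the total is $r$. The last value of $z$ is included proportionally if necessary. For other real $r$, put

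$$\Gamma(\kappa,r)=\Gamma(\kappa,r^*)+(r-r^*)\delta_0,$$

where $r^*$ is the nearest point of $[0,\kappa(1)]$. The map $\Gamma$ is Borel, and each of its difference quotients in $r$ is a probability measure.

PROPOSITION 3.1. *For every $u\in[0,1]$, equation* (3.2) *has a unique solution of the form*

$$\nu^{n,u}=\Gamma(\mu^n,\rho^{n,u}),\qquad\rho^{n,u}(0)=u\,m^n(0).$$

*These solutions increase with $u$, from $\nu^{n,0}=0$ to $\nu^{n,1}=\mu^n$.*

PROOF. We have $\Gamma(\mu^n,\rho')-\Gamma(\mu^n,\rho)=(\rho'-\rho)\kappa$ for a probability kernel $\kappa$ carried by a fixed bounded set. The nonlinear operators are thus Lipschitz, and their increments satisfy (3.3). This gives existence and uniqueness, and uniqueness identifies the solutions for $u=0$ and $u=1$. For $u<u'$, apply Lemma 3.1 to $(\nu^{n,u'}-\nu^{n,u})/(u'-u)$. □

We think of $\nu^{n,u}$ as the agents with labels at most $u$. At each level of wealth they receive the lowest available positions. Their total, as $u$ ranges over $[0,1]$, is still $\mu^n$. The amount of mixing in a finite measure $\kappa$ is measured by

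$$Q(\kappa)=\tfrac12\iint|z-z'|^2\kappa(dv)\kappa(dv')=\kappa(1)\kappa(|z|^2)-|\kappa(z)|^2 .$$

Fix a smooth even probability density $\eta$ supported in $[-1,1]$, and let $\zeta(x)=1/(\pi\cosh x)$. Thus $|\zeta'|,|\zeta''|\le\zeta$. For $0<\lambda\le1$, let $\eta_\lambda$ and $\zeta_\lambda$ be these densities rescaled to width $\lambda$, and write

$$\bar f=\eta_\lambda*f,\qquad\tilde f=\zeta_\lambda*f.$$

The constants in $\lesssim$ and the constant $c_0$ below do not depend on $n$, $u$ or $\lambda$.

LEMMA 3.2. *For $j\ge0$ and $1\le i\le2^j$, put $\beta^n_{ji}=\nu^{n,i2^{-j}}-\nu^{n,(i-1)2^{-j}}$. There are finite numbers $\delta_j\to0$, independent of $n$ and $\lambda$, such that*

$$\sum_i\mathscr I\big[Q(\bar\beta^n_{ji})\big]\le\delta_j .\tag{3.5}$$

PROOF. Let $\psi=e^{-|\cdot|}*\eta_\lambda*\eta_\lambda$. Then $0\le\psi\le1$, $|\psi'|\le1$ and $\psi''=\psi-2\eta_\lambda*\eta_\lambda$. Let $\beta$ be one of the $\beta^n_{ji}$, with mass $\alpha_i$. By (3.2), the nonnegative process $\iint\psi(x-x')\,d\beta\,d\beta$ has drift

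$$
\begin{aligned}
\iint\Big\{&\big(\tfrac12|z-z'|^2+\varepsilon^2\big)\psi''
+\big[\gamma-\gamma'+z\cdot(\theta'-\hat\theta)-z'\cdot(\theta-\hat\theta)\big]\psi'\\
&+(\theta-\hat\theta)\cdot(\theta'-\hat\theta)\psi\Big\}\,d\beta\,d\beta .
\end{aligned}
$$

This is at most $-2\int Q(\bar\beta)dx+c_0\alpha_i\int(1+|v|^2)d\beta$. Take expectations and sum over $i$. With $\alpha^*=\max_i\alpha_i\le1$, we get

$$\sum_i\mathscr I[Q(\bar\beta^n_{ji})]\lesssim2^{-j}+E\int_0^T\alpha^*(t)\,q_t(\mathbb R)\,dt .$$

Lemma 3.1 gives $E\alpha_i(t)^2\le4^{-j}e^{4L^2T}$, so $E\alpha^*(t)^2\lesssim2^{-j}$. Since $q_t(\mathbb R)$ is a fixed integrable process, the claim follows. □

The second estimate is local in wealth. For a finite measure $\rho\le m$ with distribution function $G$, and for $y\in\mathbb R$, let $\Pi$ be the orthogonal projection onto affine functions in $L^2(\eta_\lambda(x-y)dx)$. Let $s(y)$ be the slope of $\Pi G$, and put

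$$D=G-\Pi G,\qquad e(y)=\lambda^{-1}\sup_{|x-y|\le\lambda}\big(|D(x)|\vee|D(x-)|\big),\qquad w(y)=\exp(-\tilde m(y)).$$

Integration by parts shows that $s$ is the convolution of $\rho$ with a continuous probability density supported in $[-\lambda,\lambda]$. We have $0\le s,e\lesssim\tilde m$. In particular, $ws$ and $\sqrt w\,e$ are uniformly bounded. The weight $w$ suppresses the places where wealth is concentrated.

LEMMA 3.3. *Let $\nu=\nu^{n,u}$, $\rho=\nu(1)$, $a=\nu(|z|^2)$ and $c=\nu(z)$. Form $s,e,w$ from $\rho$ and $m^n$. Then*

$$\mathscr I[\bar w\,Q(\nu)]+\mathscr I[w|\bar c|^2]\le\mathscr I[ws\bar a]+c_0\,\mathscr I[\sqrt w\,e\,\tilde q^n]+c_0(\lambda+\varepsilon^2).\tag{3.6}$$

PROOF. We omit the index $n$ and fix $y$. Put $a_\varepsilon=a+\varepsilon^2\rho$ and $b=\nu(\gamma)$, and let $h$ be a primitive of $\nu(\theta-\hat\theta)$. Up to terms constant in $x$,

$$dG=\big(\tfrac12\partial_xa_\varepsilon-b\big)dt-(c-h)\cdot dI .$$

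Apply Itô's formula to $\Phi=\int D^2\eta_\lambda(x-y)dx$. This is justified by first mollifying in $x$, since $\rho,a,b,c$ are square-integrable. As $\partial_xD=\rho-s$, the drift of $\Phi$ is

$$-\int a_\varepsilon(\rho-s)\eta_\lambda-\int a_\varepsilon D\eta_\lambda'-2\int bD\eta_\lambda+\int|(1-\Pi)(c-h)|^2\eta_\lambda .$$

On the window $|x-y|\le\lambda$ we have $|D|\le\lambda e$ and $|(1-\Pi)h|\lesssim\lambda\tilde m$. Each of $a_\varepsilon,|b|,|c|$ is at most $q$. Since the range of $\Pi$ contains the constants,

$$\int|(1-\Pi)c|^2\eta_\lambda\le\overline{|c|^2}-|\bar c|^2 .$$

The drift of $\Phi$ is therefore at most

$$-\overline{Q(\nu)}-|\bar c|^2+s\bar a_\varepsilon+c_0(e+\lambda\tilde m)\tilde q .$$

Its diffusion coefficient is $\lesssim\lambda e(\tilde m\tilde q)^{1/2}$, and $0\le\Phi\lesssim\lambda^2e\tilde m$.

Now use (3.2) for $\mu^n$, together with the bounds on $\zeta'$ and $\zeta''$. The drift of $w$ is $\lesssim\lambda^{-2}w(1+\tilde m)\tilde q$ in absolute value, and its diffusion coefficient is $\lesssim\lambda^{-1}w(\tilde m\tilde q)^{1/2}$. Powers of $\tilde m$ are absorbed by $\sqrt w$. By the product rule, the drift of $w\Phi$ is at most

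$$w\big(-\overline{Q(\nu)}-|\bar c|^2+s\bar a\big)+c_0\big(\sqrt w\,e+\lambda+\varepsilon^2\big)\tilde q .$$

For fixed $n$ and $\lambda$ the stochastic integrands are bounded. Take expectations and integrate in $t$ and $y$. The terminal value of $w\Phi$ is nonnegative, and its initial value has integral $\lesssim\lambda^2$. This gives (3.6). □

**4. Passage to the limit.** Define a random measure $N^n(dt,dx,du,dv)$ by spreading each $dt\,dx\,\beta^n_{ni}(t,x,dv)$ uniformly over the labels $u\in((i-1)2^{-n},i2^{-n}]$, and summing over $i$. The $N^n$ are tight, because their means are.

For dyadic $u$ and $\varphi\in C_c^\infty$, the process $\int\varphi\rho^{n,u}dx$ is tight in $C[0,T]$. Indeed, its drift and its rate of quadratic variation are bounded by a multiple of $q_t(\mathbb R)$. We take a countable dense family of test functions, pass to a subsequence and apply Skorokhod's theorem. This gives paths $R^n,R$, all with law $P^R$, such that almost surely

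$$R^n\to R,\qquad N^n\to N\ \text{weakly},\qquad\rho^{n,u}_t\to\rho^u_t\ \text{vaguely}$$

for every $t$ and every dyadic $u$. From now on, fields with index $n$ are evaluated at $R^n$, and $\mu$ is evaluated at $R$.

A superscript $\circ$ denotes the density of the part of a measure that is absolutely continuous in $x$. A superscript $\mathrm s$ denotes the singular part. For a grid cube $J$ we write $\mu(J)$ for $\mu(\mathbf 1_{\{z\in J\}})$. Along a further subsequence, the following hold.

(a) Almost surely, $(1+|v|^2)\mu^n\to(1+|v|^2)\mu$ weakly on $[0,T]\times\mathbb R\times\mathbb V$.

(b) Almost everywhere, $m^n\to m^\circ$ and $\mu^n(J)\to\mu^\circ(J)$ for every $J$.

(c) For fixed $\lambda$ and $|f|\le1+|v|^2$, the convolutions of $\mu^n(f)$ with $\eta_\lambda$ and $\zeta_\lambda$ converge in $L^1(dP\,dt\,dx)$ to those of $\mu(f)$.

To see this, first evaluate both sides at $R^n$. Convergence in measure, or in mean for (c), then follows from (3.1) and the differentiation theorem for measures. Lemma 2.2 allows us to replace $R^n$ by $R$ on the right. In (c), the norms involved have a fixed integrable law, so convergence in mean is retained.

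The mean $u$-marginal of $N^n$ is $T\,du$, so $N$ almost surely charges no dyadic label. Let $dt\,\nu^u_t(dx,dv)$ be the part of $N$ with labels at most $u$. Then $\nu^u\le\nu^1=\mu$ and $\nu^u(1)=\rho^u$. By (a) and the choice of the grid,

$$\nu^{n,u}(f)\to\nu^u(f)\ \text{ weakly on }[0,T]\times\mathbb R,\qquad f=1,\ z,\ |z|^2,\ \mathbf 1_{\{z\in J\}}.\tag{4.1}$$

Put $w_0=\exp(-m^\circ)$.

PROPOSITION 4.1. *Fix a dyadic $u$, and write $\nu=\nu^u$, $c=\nu(z)$ and $c^n=\nu^{n,u}(z)$. Then*

$$\Delta:=\iint_{z'\prec z}|z-z'|^2\,\nu^\circ(dv)\,(\mu^\circ-\nu^\circ)(dv')=0\quad\text{a.e.},\tag{4.2}$$

*and*

$$\lim_{\lambda\to0}\limsup_{n\to\infty}\mathscr I\big[|\sqrt{w^n}\,\bar c^n-\sqrt{w_0}\,c^\circ|^2\big]=0.\tag{4.3}$$

PROOF. We omit $u$, and let first $n\to\infty$ and then $\lambda\to0$ in (3.6).

*The first term.* Let $J'\prec J$ be cubes of one generation. By the definition of $\Gamma$, if $\nu^n(J)>0$ then $\nu^n(J')=\mu^n(J')$. Hence

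$$Q(\nu^n)\ge\sum_{J'\prec J}\operatorname{dist}(J,J')^2\,\nu^n(J)\,\mu^n(J').\tag{4.4}$$

The right side is linear in $\nu^n$, which is the purpose of the ranking.

We claim that, almost surely, $\nu^n(J)\wedge m^\circ\to\nu^\circ(J)$ weakly in $L^1(dt\,dx)$. The sequence is dominated, and thus weakly relatively compact. The remainder of $\nu^n(J)$ is at most $(m^n-m^\circ)^+$, which converges weakly to $m^{\mathrm s}$ by (a) and (b). The claim now follows from (4.1) and uniqueness of the Lebesgue decomposition.

Also $w^n\to w$ pointwise. In each term of (4.4), truncate $\bar w^n\mu^n(J')$ at a constant, use (b) and the claim, and remove the truncation. Then let the generation tend to infinity. Fatou's lemma gives

$$\liminf_n\mathscr I[\bar w^nQ(\nu^n)]\ge\mathscr I\Big[\bar w\iint_{z'\prec z}|z-z'|^2\nu^\circ(dv)\mu^\circ(dv')\Big]=\mathscr I\big[\bar w\,(Q(\nu^\circ)+\Delta)\big].$$

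*The other terms.* Vague convergence of $\rho^n_t$ gives $s^n\to s$ and $\limsup e^n\le e$ at every $(t,y)$. For the latter, note that if $x_n\to x$, every limit point of $D^n(x_n)$ lies between $D(x-)$ and $D(x)$.

The functions $\bar a^n$ and $|\bar c^n|$ are $\lesssim\tilde q^n$. By (c) and (4.1), $\bar a^n\to\bar a$ and $\bar c^n\to\bar c$ weakly in $L^1(dP\,dt\,dx)$. Since $w^ns^n$ and $\sqrt{w^n}e^n$ are bounded, (3.6) yields

$$
\begin{aligned}
\mathscr I[\bar w(Q(\nu^\circ)+\Delta)]&+\limsup_n\mathscr I[w^n|\bar c^n|^2]\\
&\le\mathscr I[ws\bar a]+c_0\mathscr I[\sqrt w\,e\,\tilde q]+c_0\lambda .
\end{aligned}\tag{4.5}
$$

Moreover, $w^n|\bar c^n|^2\lesssim\tilde q^n$. Therefore $\sqrt{w^n}\bar c^n\to\sqrt w\,\bar c$ weakly in $L^2$, with norms bounded uniformly in $\lambda$.

*The limit $\lambda\to0$.* Fix $t$ and a sample point. For Lebesgue almost every $x$ and every real $r$,

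$$w(x+\lambda r)\to w_0(x),\qquad s(x+\lambda r)\to\rho^\circ(x),\qquad e(x+\lambda r)\to0 .$$

The last two statements hold wherever $G$ is differentiable. For $m^{\mathrm s}$-almost every $x$ we have instead $\tilde m(x+\lambda r)\to\infty$, so $ws$ and $\sqrt w\,e$ tend to zero at $x+\lambda r$.

The measures $a$ and $q$ are absolutely continuous with respect to $m$. Move the convolutions onto $ws$ and $\sqrt w\,e$. Dominated convergence then gives

$$\mathscr I[ws\bar a]\to\mathscr I[w_0\rho^\circ a^\circ],\qquad\mathscr I[\sqrt w\,e\,\tilde q]\to0.\tag{4.6}$$

The first limit is finite, because $w_0\rho^\circ\le1$. Since $\rho^\circ a^\circ=Q(\nu^\circ)+|c^\circ|^2$, Fatou's lemma in (4.5) gives

$$\mathscr I[w_0\Delta]+\limsup_{\lambda\to0}\limsup_n\mathscr I[w^n|\bar c^n|^2]\le\mathscr I[w_0|c^\circ|^2].$$

Finally, $\sqrt w\,\bar c\to\sqrt{w_0}c^\circ$ almost everywhere, and hence weakly in $L^2$. Expanding the square, we conclude that

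$$\mathscr I[w_0\Delta]+\limsup_{\lambda\to0}\limsup_n\mathscr I\big[|\sqrt{w^n}\bar c^n-\sqrt{w_0}c^\circ|^2\big]\le0 .$$

Both terms are nonnegative and $w_0>0$, so both assertions follow. □

PROPOSITION 4.2. *Almost surely, the coordinate $z$ is $N$-almost everywhere a function of $(t,x,u)$.*

PROOF. We first treat the singular part. Let $\chi(t,x)$ be the conditional variance of $z$ given $x$ under $\mu_t$. We have

$$2\int Q(\bar\mu_t)\,dx\ge\int\chi(t,x)\,(\eta_\lambda*\eta_\lambda*m_t)(x)\,m_t(dx).$$

By (3.5) with $j=0$, (c) and Fatou's lemma, $\mathscr I[Q(\bar\mu)]\le\delta_0$. The convolution on the right tends to infinity $m^{\mathrm s}_t$-almost everywhere. Thus $\chi=0$ on the singular part, where $z$ is already a function of $(t,x)$.

For the absolutely continuous part, let $\beta_{ji}$ be the limit of $\beta^n_{ji}$. We claim that

$$\mathscr I[w^nQ(\bar\beta^n_{ji})]\to\mathscr I[w_0Q(\beta^\circ_{ji})]$$

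in the iterated sense of (4.3). The product of the mass and the second moment converges by the argument used for $ws\bar a$ in (4.5) and (4.6). The square of the first moment converges by (4.3), applied at both ends of the label interval. This proves the claim, and (3.5) gives

$$\sum_i\mathscr I[w_0Q(\beta^\circ_{ji})]\le\delta_j .\tag{4.7}$$

Fix a sample point and $(t,x)$ outside a null set, with $m^\circ(t,x)>0$. Draw $(u_1,v_1)$ and $(u_2,v_2)$ independently from the normalized measure $N^\circ(t,x;du,dv)$. By (4.2), applied at all dyadic $u$, the event $\{u_1<u_2,\ z_2\prec z_1\}$ is null. By (4.7), with $j\to\infty$, so is $\{u_1=u_2,\ z_1\ne z_2\}$. Thus

$$u_1\le u_2\quad\text{implies}\quad\iota(z_1)\le\iota(z_2)\quad\text{a.s.}\tag{4.8}$$

Suppose $z$ were not a function of $u$. Then there would be a rational $r$, and a set of labels of positive measure, for which the conditional law of $\iota(z)$ charges both sides of $r$. With positive probability both labels lie in this set, $u_1\le u_2$ and $\iota(z_2)<r<\iota(z_1)$. This contradicts (4.8). □

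We can now prove the main result.

THEOREM 4.1. *For every relaxed system there is a relaxed system $(R^*,X^*,\Lambda^*)$ with the same occupation law, in which the $z$-marginal of $\Lambda^*_t$ is a point mass at some $Z^*(t)$, almost everywhere. Its wealth satisfies*

$$dX^*(t)=\Lambda^*_t(\gamma)\,dt+Z^*(t)\cdot dW^*(t).$$

*For every $t\in[0,T]$, the pair $((R^*)^t,X^*(t))$ has the same law as $(R^t,X(t))$.*

PROOF. At level $n$, draw a uniform label $\xi$ at time zero. If $\xi$ lies in the $i$th interval of length $2^{-n}$, run one of the systems supplied by Lemma 3.1 for $2^n\beta^n_{ni}$. This gives a $(1/n)$-system $(R_n,X_n,\Lambda_n)$.

Let $N|_t$ denote the restriction of a measure $N$ to times at most $t$. By (3.4), we can choose the approximations so that

$$
\begin{aligned}
&E\int_0^T\!\!\int F\big(t,R_n^t,N^n(R_n)|_t,X_n(t),\xi,v\big)\Lambda_{n,t}(dv)\,dt\\
&\qquad-E\int F\big(t,(R^n)^t,N^n|_t,x,u,v\big)\,dN^n\longrightarrow0
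\end{aligned}\tag{4.9}
$$

for all $F$ in a countable measure-determining family of bounded continuous functions. We arrange the same for $F=(|v|^2-k)^+$, $k\in\mathbb N$, which is bounded at each level. Since truncation does not increase $|v|$, condition (2.3) follows. The variables $N^n(R_n)$ are tight by the density bound in Lemma 3.1.

Let $(R^*,X^*,\Lambda^*,N^*,\xi^*)$ be a joint limit in law. Its first three components form a relaxed system, by Lemma 2.1. All our measures have Lebesgue time marginal, and on such measures $(t,N)\mapsto N|_t$ is continuous. Thus (4.9) shows that two measures coincide:

$$
\begin{aligned}
&\text{the law of }(t,(R^*)^t,N^*|_t,X^*(t),\xi^*,v)\text{ under }dP\,dt\,\Lambda^*_t(dv),\\
&\text{the law of }(t,R^t,N|_t,x,u,v)\text{ under }dP\,dN .
\end{aligned}
$$

Since $\nu^1=\mu$, the occupation law is preserved.

Write $N=dt\,N_t$. For almost every $t$, $N_t$ is the left derivative of $N$ in time, and hence a measurable function of $(t,N|_t)$. It is therefore the conditional law of $(x,u,v)$ given $(t,N|_t)$ under the second measure. By Proposition 4.2, $z$ is a measurable function of $(t,N|_t,x,u)$ under that measure. The same holds under the first, so the $z$-marginal of $\Lambda^*_t$ is a point mass.

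Its location $Z^*(t)=\Lambda^*_t(z)$ is progressively measurable. The martingale $M^*-\int Z^*\cdot dW^*$ has zero quadratic variation, which gives the wealth equation. Equality of the occupation laws gives the last assertion for almost every $t$, and continuity of paths gives it for every $t$. □

**5. Existence of optimal hedges.** We treat (2.2) as a case of

$$\sup_{\mathscr A(x_0)}E\,U(R,X(T)).\tag{5.1}$$

Here $U:\Omega\times\mathbb R\to[-\infty,\infty)$ is Borel, is upper semicontinuous in $x$, and satisfies

$$U(\omega,x)\le U_0(\omega)+L|x|$$

for some nonnegative $U_0\in L^2(P_0)$. If $\Theta\equiv0$, it suffices that $U_0\in L^1(P_0)$.

ASSUMPTION 5.1 (Position limits). There is a progressively measurable $k\ge0$, with $E_0\int_0^Tk^pdt<\infty$ for some $p>2$, such that

$$|z|\le k(t,\omega)+L|x|\quad\text{for all }(x,z)\in K(t,\omega).$$

Here $E_0$ is expectation under $P_0$.

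THEOREM 5.1. *Let Assumption* 2.1 *hold, let $U$ be as above, and suppose that $\mathscr A(x_0)$ is not empty.*

(i) *Under Assumption* 5.1, *the laws of $(R,X(T))$ over $\mathscr A(x_0)$ form a convex, weakly compact set, and the supremum in* (5.1) *is attained. In particular, some admissible strategy maximizes the probability of a perfect hedge.*

(ii) *Without Assumption* 5.1, *the supremum in* (5.1) *is attained if and only if there is a maximizing sequence for which $|Z^n|^2$ is uniformly integrable with respect to $dP\,dt$.*

PROOF. Consider any admissible sequence with $|Z^n|^2$ uniformly integrable. By Gronwall's inequality, $\sup_t|X^n|$ is bounded by a constant multiple of

$$1+\int_0^T|Z^n|dt+\sup_t\Big|\int_0^tZ^n\cdot dW^n\Big| .$$

Split $Z^n$ into a bounded part and a part that is small in $L^2$. This shows that $\sup_t|X^n|^2$ is uniformly integrable. Hence (2.3) holds. By Lemma 2.1, a subsequence has a realization converging almost surely to a relaxed system $(R,X,\Lambda)$.

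Define

$$\Upsilon(t,\omega,x,v)=1\wedge\big(\operatorname{dist}((x,z),K(t,\omega))+|\gamma-g(t,\omega,x,z)|+|\theta-\Theta(t,\omega,x,z)|\big).$$

This function is continuous in $(x,v)$ and vanishes along each strategy. By Lemma 2.2, $\Upsilon(t,R^n,\cdot)\to\Upsilon(t,R,\cdot)$ locally uniformly, in $dP\,dt$-measure. Thus $\Upsilon$ has integral zero under the limiting occupation law. Lemma 2.2 also gives $X(T)\ge A(R)$.

Apply Theorem 4.1. Both properties are preserved, and now $z=Z^*(t)$ under $\Lambda^*_t$. Since $\Upsilon=0$, the other two coordinates equal $g$ and $\Theta$ evaluated at $(t,R^*,X^*(t),Z^*(t))$. We have obtained an admissible strategy for which $(R^*,X^*(T))$ has the limiting law.

For $j>L$, put

$$U_j(\omega,x)=\sup_y\big\{U(\omega,y)\vee(-j)-j|x-y|\big\}.$$

These functions are universally measurable in $\omega$ and Lipschitz in $x$. They decrease to $U$, and $-j\le U_j\le U_0+L|x|$. Lemma 2.2 and uniform integrability give $EU_j(R^n,X^n(T))\to EU_j(R,X(T))$. Letting $j\to\infty$,

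$$\limsup_nEU(R^n,X^n(T))\le EU(R^*,X^*(T)).$$

This proves sufficiency in (ii). For necessity, take a constant sequence.

Under Assumption 5.1, fix $p'\in(2,p)$. The densities of the laws of $R$ with respect to $P_0$ have uniformly bounded moments of every order. Thus $E\int_0^Tk(t,R)^{p'}dt$ is bounded over $\mathscr A(x_0)$. The Burkholder–Davis–Gundy and Gronwall inequalities then bound $E\sup_t|X|^{p'}$ and $E\int_0^T|Z|^{p'}dt$.

The preceding argument therefore applies to every admissible sequence, which gives compactness and attainment. Convexity follows by choosing between two strategies with a coin toss at time zero. For (2.2), take $U=\mathbf 1_{\{x\ge C(\omega)\}}$. □

REMARK 5.1. The theorem also applies to the market with unknown return rates of Spivak and Cvitanić (1999, Section 3), with nonconcave running costs and closed constraints added. One works under their reference measure, so that $\Theta\equiv0$, and takes $U$ to be $\mathbf 1_{\{x\ge C(\omega)\}}$ times the likelihood ratio of the observations. We do not treat unknown return rates and impact on the underlying together.

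Our first example illustrates Theorem 4.1. The other three show that each of the main restrictions in Theorem 5.1(i) is needed. Throughout, $d=1$.

EXAMPLE 5.1. *Impact that cannot be seen in prices.* Let $\Lambda_t$ be uniform on the two points $(z,\gamma,\theta)=(1,1,1)$ and $(-1,1,-1)$. Take $R=W$ and $X(t)=x_0+t+B(t)$, with $B$ a Brownian motion independent of $W$. This is a relaxed system. Theorem 4.1 gives a position $Z^*$ with values $\pm1$ such that

$$dR^*=Z^*dt+dW^*,\qquad dX^*=Z^*dR^* .$$

The agent is always invested and always moves the price. Yet $R^*$ has Wiener law, and $X^*(T)$ is independent of the whole path $R^*$.

EXAMPLE 5.2. *Randomization is needed.* This example uses Tanaka's equation, in the spirit of Beneš, Karatzas and Rishel (1991). Let $\Theta=0$, $x_0=0$, $C=1$, $A=-\infty$, $K=\{|z|=1\}$ and

$$g(x,z)=-\min\big(1,\big|xz-|x|\big|\big).$$

Then $X=B+\int g\,dt$, where $B=\int Z\,dW$ is a Brownian motion. The success probability is at most $P[B(T)\ge1]$. The inequality is strict unless $g=0$ almost everywhere: on the event $\{\int_0^tg\,ds<0\}$, with $t<T$, there is a positive conditional probability that $1\le B(T)<1-\int_0^tg\,ds$.

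The bound is thus attained exactly by the solutions of $dX=\operatorname{sgn}(X)dW$, none of which is adapted to $W$. It is approached by the $W$-adapted strategies that reset $Z$ to $\operatorname{sgn}X$ on a fine time grid. So there is no optimizer among $W$-adapted strategies.

EXAMPLE 5.3. *Position limits are needed.* Let $\Theta=0$, $g=-|z|$, $C=1$, $A=0$ and $0<x_0<1$, with no other constraint. Then

$$P[X(T)\ge1]\le EX(T)=x_0-E\int_0^T|Z|dt .$$

Since $Z=0$ never succeeds, the success probability is always less than $x_0$.

For $y<x_0$ and small $\delta$, represent the indicator of an event of probability $y$, determined by $W(\delta)$, as $y+\int_0^\delta Z\,dW$. Then $E\int_0^\delta|Z|dt\le\sqrt\delta$. Follow $Z$ until time $\delta$, or until the accumulated cost reaches $x_0-y$, and then stop trading. This strategy is admissible and succeeds with probability at least $y-\sqrt\delta/(x_0-y)$. Hence $V(x_0)=x_0$ is not attained.

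EXAMPLE 5.4. *Impact on volatility.* Keep $x_0,C,A,K$ from Example 5.2, but replace the first equation of (2.1) by $dR=(2+Z)^{1/2}dW$. Then

$$Y(t):=\langle R\rangle(t)-2t=\int_0^tZ\,ds$$

is a nonanticipative functional of the price path. Take $g=-\min(1,|Y|)$. Rapid alternation of $Z$ approaches the upper bound $P[B(T)\ge1]$. As in Example 5.2, attaining it would force $Y\equiv0$, which is incompatible with $|Z|=1$. No optimal strategy exists, even with randomization.
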